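# Sharp Deviations and Bias Expansions for Step-Smoothed Splitting with Finitely Many Gibbs Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothed splitting method (SSM) of Cérou, Guyader, Rubinstein and Vaisman estimates the proportion $\ell$ of assignments that satisfy a CNF formula. Its original analysis replaces the Gibbs sampler by independent sampling. We analyze the algorithm with any fixed number of Gibbs sweeps, including one, as the sample size $N$ grows. We use the step smoothing function, and we assume that the elite proportion $\rho$ is the reciprocal of an integer and that $\ell\in(0,\rho)$ is not a power of $\rho$. For levels interpolated between two order statistics, we obtain sharp large deviations near $\ell$, the exact exponent for a wrong number of steps, and expansions to all orders of the law and of the bias. For levels found by binary search, we obtain the same exponents, the first Edgeworth correction and the leading bias. The bias constant depends on the rule that selects the levels, which also corrects the constant stated in the idealized analysis.

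**Keywords.** Counting, Rare Event, Splitting, Saddlepoint Approximation, Bias.

## 1 Introduction: Splitting with Adaptive Levels

Our purpose is to describe the estimator of the smoothed splitting method [9] beyond the central limit theorem, without assuming that its Gibbs sampler has mixed.

An adaptive splitting algorithm [1, 7] approaches a rare set with a population of $N$ points. At each step it keeps the best $\rho N$ points, clones them, and moves the clones by a Markov kernel that depends on the level just reached. The points are then dependent, and the kernel that moves them is chosen from the points themselves.

Much of the theory avoids this difficulty by assuming a fresh independent sample at each step. Under that assumption, Theorem 4.1 of [9], which builds on [7], states four properties: strong consistency, an exponential bound for the number of steps, asymptotic normality, and a bias of order $1/N$. In the same idealized setting, Bréhier, Lelièvre and Rousset [6] prove unbiasedness when the level is the score of the best discarded point. Bréhier [5] proves a large deviation principle when a fixed number of points is discarded. He leaves open both the case of a fixed proportion and the non-idealized case.

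The closest result without idealization is that of Cérou and Guyader [8]. They prove consistency and a central limit theorem, without a rate, for multinomial resampling and kernels obtained by restricting a reversible kernel. The theory of adaptive sequential Monte Carlo in [3] requires smooth selection functions and does not cover splitting. To our knowledge, two questions have remained open for adaptive levels and finitely many MCMC moves:

(i) What are the sharp asymptotics of the law of the estimator, at its centre and at exponentially small probabilities?

(ii) What is the constant in its bias?

We answer both for a class of *regular* models, with a fixed rare event, $1/\rho$ an integer, and $\ell\in(0,\rho)$ not a power of $\rho$. The class contains SSM with step smoothing, for every CNF formula meeting these conditions and every number of sweeps. For the other smoothing functions of [9] we prove less: consistency, an exponential bound for the number of steps, and asymptotic normality.

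The main tool is an exact formula for the density of the adaptive algorithm in terms of one branching tree with fixed levels (Proposition 4.4). Several ingredients come from earlier work. Viewing fixed-level splitting as independent trees is standard in generalized splitting [4]. Passing from an exact density to a saddlepoint expansion follows the theory of M-estimators [2, 11]. The union bound in Section 7.2 is the sample compression argument of Littlestone and Warmuth [13].

Section 2 fixes the notation and Section 3 describes the algorithm. Section 4 contains the theorems and their proofs. Section 5 computes the bias for two formulas, Section 6 concludes, and the Appendix collects auxiliary results.

## 2 Presentation of the Smoothed SAT Problem

Consider a CNF formula in $n$ variables with $2^n\ell$ solutions, and let $\nu$ be the uniform law on $(0,1)^n$. At level $\varepsilon\in[0,1/2]$, a coordinate $y_i$ has *type* $*$ if $|y_i-1/2|\le\varepsilon$. Otherwise it has type $0$ or $1$, according to the side of $1/2$ on which it lies. Let $B_\varepsilon$ be the set of points whose types satisfy the formula, where $*$ makes both literals of a variable true. We call this *step smoothing*. It is choice (8) of [9], the one suggested in Algorithm 3.2 there.

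The *score* of $y$ is $\tau(y)=\inf\{\varepsilon:y\in B_\varepsilon\}$. We write
$$F(\varepsilon)=\nu(B_\varepsilon),\qquad \nu_\varepsilon=\nu(\,\cdot\mid B_\varepsilon),\qquad \varepsilon_0=\operatorname{ess\,sup}\tau ,$$
so that $F(0)=\ell$. This notation makes sense for any score $\tau\ge0$ with $B_\varepsilon=\{\tau\le\varepsilon\}$, and we use it in that generality.

Throughout the paper, $R=1/\rho\ge2$ and $K=\rho N$ are integers, and
$$\ell=r\rho^T,\qquad T\ge1,\quad \rho<r<1 .$$
The case $r=1$ is also set aside in the proof given in [9]. The *ideal levels* $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)$ solve $F(\varepsilon_t)=\rho^t$. Constants may depend on the model but not on $N$.

## 3 Smoothed Splitting Method

For $\varepsilon>0$, let $M_\varepsilon$ be a Markov kernel on $B_\varepsilon$, jointly measurable in $\varepsilon$ and the starting point. We always assume:

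**(H0)** $F$ is continuous on $[0,\infty)$ and tends to $1$. Each $M_\varepsilon$ leaves $\nu_\varepsilon$ invariant, and $M_\varepsilon(y,\cdot)\ll\nu$.

The i.i.d. SSM of [9] is the case $M_\varepsilon(y,\cdot)=\nu_\varepsilon$.

### 3.1 One tree with fixed levels

Let $t\ge0$ and $u\in U_t=\{\varepsilon_0>u_1>\dots>u_t>0\}$. Generation 1 of the tree is a single point of law $\nu$. A point $y$ of generation $s\le t$ *survives* if $\tau(y)\le u_s$. It then has $R$ independent children of law $M_{u_s}(y,\cdot)$.

Let $Z_s$ count the survivors of generation $s\le t$, and let $Z_{t+1}$ count the points of generation $t+1$ in $B_0$. The vector $Z$ takes values in
$$\mathcal K_t=\{\mathbf k\in\mathbb Z^{t+1}:\ k_1\in\{0,1\},\ 0\le k_{s+1}\le Rk_s\}.$$
By invariance, generation $s+1$ has mean measure $R^s\nu(\cdot\cap B_{u_s})$. Hence
$$\mathbb E_uZ_s=\mu_s(u_s):=R^{s-1}F(u_s),\qquad \mathbb E_uZ_{t+1}=R^t\ell. \tag{1}$$
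With $\xi(x)=(\rho,\dots,\rho,x)\in\mathbb R^{t+1}$, define
$$\Lambda_u^*(\xi)=\sup_\lambda\{\lambda\cdot\xi-\log\mathbb E_ue^{\lambda\cdot Z}\},\qquad I_t(x)=\inf_{u\in U_t}\Lambda^*_u(\xi(x)). \tag{2}$$

We also need trees with no score near the levels. Let $D_t$ be the set of $p=(a,u,c)$ with
$$\varepsilon_0>c_1\ge u_1\ge a_1>\dots>c_t\ge u_t\ge a_t>0 .$$
For $p\in D_t$, put
$$q_{\mathbf k}(p)=\mathbb P_u\big(Z=\mathbf k,\text{ and for all }s\le t\text{ generation }s\text{ has no score in }(a_s,c_s]\big),$$
$$\Phi(\lambda;p)=\sum_{\mathbf k\in\mathcal K_t}q_{\mathbf k}(p)\,e^{\lambda\cdot\mathbf k}.$$

We call the model **regular** if the following also hold, for every $t$.

**(H1)** $\varepsilon_0<\infty$, and $F$ is $C^\infty$ with $F'>0$ on $(0,\varepsilon_0)$. The densities of $M_\varepsilon(y,\cdot)$ are bounded, uniformly in $y$ and locally uniformly in $\varepsilon\in(0,\varepsilon_0)$. For each $y$, the map $\varepsilon\mapsto M_\varepsilon(y,\cdot)$ is right-continuous in total variation.

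**(H2)** Each $q_{\mathbf k}$ extends to a $C^\infty$ function on a neighbourhood of $D_t$.

**(H3)** $q_{\mathbf k}(u,u,u)>0$ for all $u\in U_t$ and $\mathbf k\in\mathcal K_t$.

### 3.2 The algorithm with adaptive levels

**Algorithm 3.1. [SSM]** Generation $t=1$ consists of $N$ independent points of law $\nu$.

1. **Stopping rule.** If at least $K$ points of generation $t$ lie in $B_0$, let $\widehat r$ be their proportion. Return $\widehat T=t-1$ and $\widehat\ell=\widehat r\rho^{\widehat T}$.
2. **Level.** Otherwise, let $\widehat a_t<\widehat c_t$ be the $K$-th and $(K+1)$-th smallest scores. Choose $\widehat\varepsilon_t\in[\widehat a_t,\widehat c_t]$.
3. **Splitting.** Replace each of the $K$ best points $y$ by $R$ independent draws from $M_{\widehat\varepsilon_t}(y,\cdot)$. These draws form generation $t+1$. Increase $t$ and go to step 1.

By (H0), the positive scores in a generation are almost surely distinct. We set $\widehat\ell=0$ if the algorithm does not stop. We write $S_t(v)$ for the number of points of generation $t+1$ with score at most $v$.

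A *level rule* gives $\widehat\varepsilon_t$ as a measurable function of $(\widehat a_s,\widehat c_s)_{s\le t}$. We study two rules.

- **Interpolation.** $\widehat\varepsilon_t=(1-\theta)\widehat a_t+\theta\widehat c_t$ for a fixed $\theta\in[0,1]$.
- **Binary search.** $\widehat\varepsilon_t$ is the point $j2^{-i}\widehat\varepsilon_{t-1}$ of $(\widehat a_t,\widehat c_t)$, with $j$ an integer, whose depth $i$ is smallest. Here $\widehat\varepsilon_0=\varepsilon_0$. Almost surely this is the output of Algorithm 3.1 of [9], run until exactly $K$ points are retained.

### 3.3 Gibbs Sampler

In SSM, $M_\varepsilon$ consists of $b\ge1$ sweeps. A sweep redraws the coordinates in order, each uniformly among the values that keep the point in $B_\varepsilon$.

**Proposition 3.2.** *SSM with step smoothing is regular, for every formula as in Section 2 and every $b\ge1$. The i.i.d. SSM is regular whenever $\varepsilon_0<\infty$ and $F$ is as in (H0) and (H1).*

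**Proof.** Under $\nu$, each coordinate has type $*$ with probability $2\varepsilon$, independently of its side of $1/2$. Given the sides, $B_\varepsilon$ is an increasing event in the set of starred coordinates. This event is nontrivial unless the sides form a solution. Thus $F$ is a polynomial with $F'>0$ on $(0,1/2)$, and $\varepsilon_0=1/2$.

The values allowed in one update form a union of type intervals that includes the interval of $*$. This union depends only on the types of the other coordinates. So the types form a finite Markov chain, with transition probabilities rational in $\varepsilon$. After a full sweep the coordinates are, given their types, independent and uniform on their intervals. Consequently the density of $M_\varepsilon(y,dy')$ depends on $y,y'$ only through their types, and for fixed types it is rational in $\varepsilon$ with no pole in $(0,1/2)$. The type of a given point is right-continuous in $\varepsilon$. This gives (H0) and (H1).

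For generation $s\le t$, cut each coordinate axis at $1/2\pm a_s$, $1/2\pm u_s$, $1/2\pm c_s$ and $1/2\pm u_{s-1}$, with $u_0=1/2$. For generation $t+1$, cut at $1/2$ and $1/2\pm u_t$. The cells containing the points of the tree determine both their joint density and the event defining $q_{\mathbf k}$. Cell volumes are polynomials in $p$. Hence $q_{\mathbf k}$ is rational with no pole in $D_t$, which is (H2).

Let $Q$ be the cube of points whose coordinates are all within $u_t$ of $1/2$. If $y'\in B_{u_s}$, replacing some of its coordinates by those of a point of $Q$ keeps it in $B_{u_s}$. So for $y\in Q$, the law $M_{u_s}(y,\cdot)$ has positive density on all of $B_{u_s}$. The root, and each child of a point of $Q$, can therefore either fall in $Q$ or fail to survive. In the last generation a child can fall inside or outside $B_0$. Every $\mathbf k\in\mathcal K_t$ arises in this way, which is (H3).

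In the i.i.d. case, use cells defined by the scores. Their probabilities are differences of values of $F$, divided by some $F(u_s)$. ∎

## 4 Statistical Analysis of SSM with Finitely Many Sweeps

### 4.1 Main results

We first define the constants. Let $Y_{s+1}\sim M_{\varepsilon_s}(Y_s,\cdot)$, put $\varepsilon_{T+1}=0$, and set
$$f_t(y)=\frac{\rho^t}{\ell}\,\mathbb P\big(Y_s\in B_{\varepsilon_s}\text{ for }t<s\le T+1\mid Y_t=y\big),$$
$$\sigma^2=T\,\frac{1-\rho}{\rho}+\frac{1-r}{r}+\frac{1-\rho}{\rho}\sum_{t=1}^T\operatorname{Var}_{\nu_{\varepsilon_t}}(f_t). \tag{3}$$

In the tree with levels $u$, condition on generation $s$ having a score in $(u_s-h,u_s]$, and let $h\downarrow0$. Denote by $\mathbb E^-_s$ the expectation under the limiting law of $Z$. Define $\mathbb E_s^+$ in the same way from $(u_s,u_s+h]$. These limits exist by (8) below. With all terms evaluated at $u=\boldsymbol\varepsilon$, put
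$$\beta(\theta)=\frac1r\sum_{t=1}^T\left((1-\theta)\,\mathbb E_t^-Z_{T+1}+\theta\,\mathbb E_t^+Z_{T+1}-\frac{\partial_{u_t}\mathbb E_u[Z_tZ_{T+1}]}{R^{t-1}F'(\varepsilon_t)}\right). \tag{4}$$

We write $X_N\simeq W_N\sum_jA_jN^{-j}$ if $X_N=W_N\big(\sum_{j<m}A_jN^{-j}+O(N^{-m})\big)$ for every $m$, uniformly in the parameters. The standard normal density is $\varphi$.

**Theorem 4.1.** *Consider a regular model, for example SSM with step smoothing and any $b\ge1$. Use the interpolation rule with $\theta\in[0,1]$. Then $\widehat\ell\to\ell$ almost surely, and the following hold.*

1. *Sharp deviations. If $t\ge0$ and $k_N/N\to x\in(\rho,1)$ with $k_N$ an integer, then*
$$\frac1N\log\mathbb P(\widehat T=t,\ \widehat r=k_N/N)\to-I_t(x). \tag{5}$$
*On a fixed neighbourhood of $r$, the function $I_T$ is smooth, and there are smooth functions $A_0>0,A_1,\dots$ such that, for $x=k/N$ in this neighbourhood,*
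$$\mathbb P(\widehat T=T,\ \widehat r=x)\simeq\frac{e^{-NI_T(x)}}{\sqrt N}\sum_{j\ge0}\frac{A_j(x)}{N^j}. \tag{6}$$

2. *Number of steps.*
$$\frac1N\log\mathbb P(\widehat T\ne T)\to-\min\Big\{\min_{t<T}\inf_{[\rho,1]}I_t,\ \inf_{[0,\rho]}I_T\Big\}<0. \tag{7}$$

3. *Local normal expansion. Let $z_k=\sqrt N(k/N-r)/(\sigma r)$. There are polynomials $Q_0=1,Q_1,\dots$ such that, for every $m\ge1$,*
$$\sum_{k\in\mathbb Z}\left|\mathbb P\Big(\widehat T=T,\ \widehat r=\frac kN\Big)-\frac{\varphi(z_k)}{\sigma r\sqrt N}\sum_{j<m}\frac{Q_j(z_k)}{N^{j/2}}\right|=O(N^{-m/2}).$$
*The first correction is*
$$Q_1(z)=\frac{\beta(\theta)}{\sigma}\,z-\frac{(\sigma r)^3I_T'''(r)}6\,(z^3-3z).$$

4. *Bias. There are constants $\beta_2,\beta_3,\dots$ such that*
$$\frac{\mathbb E[\widehat\ell\,]}{\ell}\simeq1+\frac{\beta(\theta)}N+\frac{\beta_2}{N^2}+\cdots .$$
*For the i.i.d. SSM, $\beta(\theta)=T(1-\theta)/\rho$.*

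**Theorem 4.2.** *Consider a regular model with binary search. Then $\widehat\ell\to\ell$ almost surely, and (5) and (7) hold. The law of $(\widehat T,\widehat r)$ is within $O(N^{-1}\log^6N)$ in total variation of its law under interpolation with $\theta=1/2$. Moreover,*
$$\frac{\mathbb E[\widehat\ell\,]}{\ell}=1+\frac{\beta(1/2)}N+O(N^{-3/2}\log^7N).$$

The next result needs no regularity. It is proved in the Appendix.

**Proposition 4.3.** *Assume only (H0), and use any level rule. For every $\delta>0$ there are $C,\gamma>0$ such that, with probability at least $1-Ce^{-\gamma N}$,*
$$\widehat T=T,\qquad|\widehat r-r|\le\delta,\qquad F(\widehat a_t),F(\widehat c_t)\in[\rho^t-\delta,\rho^t+\delta]\quad(t\le T).$$
*In particular, $\widehat\ell\to\ell$ almost surely. If $M_\varepsilon$ consists of $b$ Gibbs sweeps, then also $\sqrt N(\widehat\ell-\ell)/\ell\to\mathcal N(0,\sigma^2)$ in distribution.*

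### 4.2 An exact density and its expansion

From here to the end of Section 4.4 the model is regular, and the rule is interpolation or binary search. Let $\psi(a,c)$ be the vector of levels that the rule assigns to the order statistics $(a,c)$.

**Proposition 4.4.** *On the open set $\varepsilon_0>c_1>a_1>\dots>c_t>a_t>0$, the measure $\mathbb P\big(\widehat T\ge t,\ S_t(0)=k,\ (\widehat a,\widehat c)\in\cdot\,\big)$ has density $H_N(a,\psi(a,c),c;k)$, where*
$$H_N(a,u,c;k)=\text{the coefficient of }e^{\lambda\cdot(K,\dots,K,k)}\text{ in }\prod_{s=1}^t(-\partial_{a_s}\partial_{c_s})\,\Phi(\lambda;a,u,c)^N .$$
*The derivatives are taken with $u$ fixed.*

**Proof.** Take $N$ independent trees with fixed levels $u$. Let $E$ be the event that their vectors $Z$ sum to $(K,\dots,K,k)$. On $E$, each generation has $N$ points. Let $a'_s\le u_s<c'_s$ be its $K$-th and $(K+1)$-th smallest scores. By the definition of $\Phi$, the coefficient of $e^{\lambda\cdot(K,\dots,K,k)}$ in $\Phi^N$ is
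$$\mathbb P_u(E,\ a'_s\le a_s\text{ and }c'_s>c_s\text{ for all }s\le t).$$
Therefore $(a',c')$ has density $H_N(a,u,c;k)$ on $E$, in the region where $a_s<u_s<c_s$ for all $s$.

Suppose that $\psi$ takes countably many values, each strictly inside the gaps. On the event $\{\widehat\varepsilon=u\}$, the algorithm makes the same transitions as these $N$ trees make on $\{\psi(a',c')=u\}$. Summing over $u$ proves the formula. This covers binary search.

For interpolation, approximate $\psi$ by rational-valued rules strictly inside the gaps, from the right if $\theta<1$ and from the left if $\theta=1$. When $\theta<1$, the kernels applied to the retained points converge in total variation by (H1).

The same is true almost surely when $\theta=1$. Indeed, the right-continuous map $\varepsilon\mapsto M_\varepsilon(y,\cdot)$ has at most countably many discontinuities. Given the previous generation, the score of any other point is independent of $y$ and has no positive atom, so it avoids them.

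By dominated convergence, the joint laws of the first $t+1$ generations converge in total variation. The densities converge pointwise and locally boundedly by (H2). ∎

We next compute the derivatives of $\Phi$ at $a=u=c$. The expected number of scores of generation $s$ in $(u_s-h,u_s]$ is $h\mu_s'(u_s)+O(h^2)$. By the density bound in (H1), two or more occur with probability $O(h^2)$. The same holds on the other side of $u_s$. Taking difference quotients of each $q_{\mathbf k}$ shows that $\mathbb E_s^\pm$ exist and that
$$\partial_{a_s}\Phi=\mu_s'(u_s)\,\mathbb E_s^-e^{\lambda\cdot Z},\qquad-\partial_{c_s}\Phi=\mu_s'(u_s)\,\mathbb E_s^+e^{\lambda\cdot Z}. \tag{8}$$

Put $d=t+1$, $L=\log\Phi$ and $J(p,x)=\sup_\lambda\{\lambda\cdot\xi(x)-L(\lambda;p)\}$. Note that $J(u,u,u,x)=\Lambda_u^*(\xi(x))$.

**Lemma 4.5.** *Let $u^\circ\in U_t$ and $x^\circ\in(0,1)$. For $p\in D_t$ near $(u^\circ,u^\circ,u^\circ)$ and $x=k/N$ near $x^\circ$,*
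$$H_N(p;k)\simeq N^{2t-d/2}e^{-NJ(p,x)}\sum_{j\ge0}C_j(p,x)N^{-j}. \tag{9}$$
*The functions $J$ and $C_j$ are smooth. At the maximizer $\lambda=\lambda(p,x)$ we have $\partial_pJ=-\partial_pL$ and*
$$C_0=\frac{\prod_{s\le t}(\partial_{a_s}L)(-\partial_{c_s}L)}{\sqrt{(2\pi)^d\det\nabla^2_\lambda L}}>0 .$$

**Proof.** By (H2) and (H3), all $q_{\mathbf k}(p)$ are positive near the given point. The set $\mathcal K_t$ contains $0$ and the vectors $(1,\dots,1,0,\dots,0)$, which generate $\mathbb Z^d$.

The vector $\xi(x)$ is the mean of a law with full support $\mathcal K_t$. To see this, take a Bernoulli$(\rho)$ first coordinate, Binomial$(R,\rho)$ offspring, and Binomial$(R,x)$ offspring in the last generation. For $t=0$, take a Bernoulli$(x)$ variable. So $\xi(x)$ is interior to the convex hull of $\mathcal K_t$. The maximizer $\lambda(p,x)$ therefore exists and is unique, and it is smooth because $\nabla_\lambda^2L$ is positive definite.

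Extract the coefficient defining $H_N$ by Fourier inversion along $\lambda+i\omega$, $\omega\in[-\pi,\pi]^d$. Since the support contains $0$ and generates $\mathbb Z^d$, we have $|\Phi(\lambda+i\omega)|<\Phi(\lambda)$ for $\omega\ne0$. The mixed derivative is $O(N^{2t}|\Phi|^{N-2t})$. So the complement of a small neighbourhood of $\omega=0$ contributes an exponentially small relative error.

Near $\omega=0$, the mixed derivative is $\Phi^N$ times a polynomial in $N$ of degree $2t$. This polynomial has smooth coefficients and leading coefficient $\prod_s(\partial_{a_s}L)(-\partial_{c_s}L)$. Lemma 7.1 gives (9), and $C_0>0$ follows from (8). ∎

### 4.3 Proof of Theorem 4.1

Almost sure convergence is part of Proposition 4.3.

**Logarithmic limits.** Let $k_N/N\to x\in(0,1)$. Integrate (9) over a small fixed set of $(a,c)$ near $(u^\circ,u^\circ)$. Shrinking that set and optimizing over $u^\circ$ gives
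$$\liminf\tfrac1N\log\mathbb P(\widehat T\ge t,\ S_t(0)=k_N)\ge-I_t(x).$$

We prove the matching upper bound for all $x\in[0,1]$. By Lemma 7.2(b) and Chernoff's bound, it suffices to show that $\liminf\Lambda^*_{u_N}(\xi_N)\ge I_t(x)$ whenever $u_N\in U_t$ and $\xi_N\to\xi(x)$.

Let $q^N$ be the law of $Z$ at levels $u_N$. On a finite set, $\Lambda^*_{u_N}(\xi)$ is the minimum of the relative entropy $\mathrm{KL}(\zeta\,|\,q^N)$ over laws $\zeta$ with mean $\xi$; this follows from the theorems of Sanov and Cramér [10, Chapter 2]. We may assume that the lower limit is finite. Choose minimizers $\zeta^N$ for $\xi_N$. Pass to a subsequence that attains the lower limit and along which $\zeta^N\to\zeta$ and $q^N\to q$.

By lower semicontinuity, the lower limit is at least $\mathrm{KL}(\zeta\,|\,q)$. In particular $\zeta\ll q$. Since $\zeta$ has mean $\xi(x)$,
$$\mathrm{KL}(\zeta\,|\,q)=\lim\mathrm{KL}(\zeta\,|\,q^N)\ge I_t(x).$$
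This proves the upper bound, and hence (5).

The event $\{\widehat T\ne T\}$ is the union of the events $\{\widehat T\ge t,\ S_t(0)\ge K\}$ for $t<T$ and of $\{\widehat T\ge T,\ S_T(0)<K\}$. It involves $O(N)$ pairs $(t,k)$, so the two bounds apply to it. The infima of $I_t$ over open and closed intervals agree, because $x\mapsto\Lambda_u^*(\xi(x))$ is convex and is finite on $(0,1)$. This gives the limit in (7), which is negative by Proposition 4.3.

**The variance.** From now on $t=T$ and $d=T+1$. Let $\Sigma(u)$ be the covariance matrix of $Z$, and put $\Sigma=\Sigma(\boldsymbol\varepsilon)$.

At the ideal levels, the conditional mean of $Z_d/r$ given the first $s\le T$ generations is $R\sum f_s(y)$, summed over the survivors of generation $s$. Put $v_s=\nu_{\varepsilon_s}(f_s^2)$ and $v_0=1$. The survivors have mean measure $\rho\nu_{\varepsilon_s}$, and each has $R$ independent children. The increments of this martingale therefore have variances $Rv_s-v_{s-1}$ for $s\le T$, and $1/r-v_T$ at the last step. Summing, and using $\nu_{\varepsilon_s}(f_s)=1$, gives $\Sigma_{dd}=\sigma^2r^2$.

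**Sharp deviations.** Substitute $a=u-\theta h$ and $c=u+(1-\theta)h$. This change of variables has Jacobian one. Put $w_s^\pm=\mathbb E_s^\pm e^{\lambda\cdot Z}/\mathbb E_ue^{\lambda\cdot Z}$. By (8), at $h=0$,
$$\partial_{h_s}J=\mu_s'\,\big(\theta w_s^-+(1-\theta)w_s^+\big)>0 .$$
Integrate (9) over $h$ in a small fixed cube $[0,\delta]^T$, by repeated integration by parts in each $h_s$. The boundary terms at $h_s=\delta$ are exponentially smaller than those at $0$. The resulting joint density of the levels and of $\widehat r$ is
$$\simeq N^{(T-1)/2}e^{-N\Lambda_u^*(\xi(x))}\sum_{j\ge0}\widetilde C_j(u,x)N^{-j}, \tag{10}$$
with smooth coefficients and
$$\widetilde C_0=\frac1{\sqrt{(2\pi)^d\det\nabla_\lambda^2L}}\prod_{s=1}^T\frac{\mu_s'\,w_s^-w_s^+}{\theta w_s^-+(1-\theta)w_s^+}. \tag{11}$$

By (1), the vector $\xi(x)-\mathbb E_uZ$ is a system of local coordinates for $(u,x)$, vanishing at $(\boldsymbol\varepsilon,r)$. Its last coordinate is $x-r$. In these coordinates, $\Lambda_u^*(\xi(x))$ has a zero minimum at the origin, with Hessian $\Sigma^{-1}$. For $x$ near $r$ it therefore has a unique local minimizer $u(x)$ near $\boldsymbol\varepsilon$, which is nondegenerate and smooth in $x$.

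Since $Z$ is bounded, Hoeffding's lemma gives $\Lambda_u^*(\xi)\ge\gamma|\xi-\mathbb E_uZ|^2$ for all $u$, with some $\gamma>0$. So $u(x)$ is the global minimizer when $x$ is close to $r$. Thus $I_T$ is smooth near $r$, with
$$I_T(r)=I_T'(r)=0,\qquad I_T''(r)=1/\Sigma_{dd}=(\sigma r)^{-2}.$$

Integrate (10) over a small neighbourhood of $\boldsymbol\varepsilon$ using Lemma 7.1. This gives the right side of (6). By Proposition 4.3, the omitted values of $(u,h)$ have probability $O(e^{-\gamma'N})$ for some $\gamma'>0$. Restricting $x$ so that $I_T(x)<\gamma'/2$ proves (6).

**Existence of the expansions.** Let $g$ be smooth and supported in a small neighbourhood of $r$. As a function of a real variable $k$,
$$N^{-1/2}(gA_j)(k/N)\,e^{-NI_T(k/N)}$$
has $m$-th derivative of $L^1$ norm $O(N^{-m/2})$. By the Euler–Maclaurin formula, its sum and its integral differ by less than any power of $1/N$. So (6) and Lemma 7.1 expand $\mathbb E[g(\widehat r);\widehat T=T]$ in integer powers of $1/N$.

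Taking $g=1$ near $r$ gives $A_0(r)=(\sigma r\sqrt{2\pi})^{-1}$. Taking $g(x)=x$ near $r$ gives the expansion in item 4. In both cases the omitted part is exponentially small, by Proposition 4.3 and $0\le\widehat\ell\le1$.

For item 3, expand $I_T$ and the $A_j$ at $r$ in (6). For $|z_k|\le\log N$, the remainder is at most $N^{-(m+1)/2}\varphi(z_k)$ times a polynomial in $|z_k|$. The other values of $k$ have total mass smaller than any power of $1/N$. Summing gives the stated bound. The polynomial $Q_1$ is an odd cubic with leading coefficient $-(\sigma r)^3I_T'''(r)/6$. Its linear coefficient is fixed by the mean, which we now compute.

**The first bias coefficient.** Put $\eta=\sqrt N(\xi(x)-\mathbb E_uZ)$, so that
$$\mu_s(u_s)=\rho-\eta_s/\sqrt N,\qquad x=r+\eta_d/\sqrt N .$$
This change of variables cancels the factors $\mu_s'$ in (11). What remains of the product in (11) is $1+\lambda\cdot\Delta+O(|\eta|^2/N)$, where
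$$\Delta=\sum_{s=1}^T\big((1-\theta)\mathbb E_s^-Z+\theta\,\mathbb E_s^+Z-\mathbb E_uZ\big)\Big|_{u=\boldsymbol\varepsilon}.$$
Let $\kappa$ be the third cumulant tensor of $Z$ at the ideal levels, and put $v=\Sigma^{-1}\eta$. Up to errors $O((1+|\eta|^4)/N)$, we have $\lambda=v/\sqrt N$ and
$$N\Lambda_u^*=\tfrac12\eta^{\top}\Sigma(u)^{-1}\eta-\frac{\kappa[v,v,v]}{6\sqrt N},\qquad\frac{\det\nabla_\lambda^2L}{\det\Sigma(u)}=1+\frac{\operatorname{tr}(\Sigma^{-1}\kappa[v])}{\sqrt N}.$$
Write $\phi_u$ for the density of $\mathcal N(0,\Sigma(u))$, and $\phi=\phi_{\boldsymbol\varepsilon}$. Apart from the lattice spacing $N^{-1/2}$ of $\eta_d$, the density (10) becomes
$$\phi-\frac1{\sqrt N}\left(\frac16\sum_{i,j,l}\kappa_{ijl}\,\partial_{ijl}\phi+\Delta\cdot\nabla\phi+\sum_{s=1}^T\frac{\eta_s}{\mu_s'}\,\partial_{u_s}\phi_u\Big|_{u=\boldsymbol\varepsilon}\right)+O\Big(\frac{1+|\eta|^6}N\,\phi\Big)$$
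for $|\eta|\le\log N$. The remaining region is negligible.

Multiply by $\eta_d$ and integrate, replacing the lattice sum by an integral as above. The term $\phi$ and the third derivatives contribute zero. We obtain
$$\lim N\,\mathbb E[\widehat r-r;\widehat T=T]=\Delta_d-\sum_{s=1}^T\frac{\partial_{u_s}\Sigma_{sd}}{\mu_s'}.$$
By (1), $\Sigma_{sd}(u)=\mathbb E_u[Z_sZ_d]-r\mu_s(u_s)$. So the limit equals $r\beta(\theta)$, as claimed.

**The i.i.d. case.** Given the first $s$ generations, $Z_d$ has mean $rZ_s/\mu_s$. Let $G$ be the size of generation $s$, and put $\chi=\mathbb E[G(G-1)]/(\mathbb EG)^2$. This number does not depend on $u_s$. Given $G$, the scores of generation $s$ are i.i.d., so $\mathbb E_u[Z_s(Z_s-1)]=\chi\mu_s^2$. Hence
$$\mathbb E_u[Z_sZ_d]=r+r\chi\mu_s,\qquad\mathbb E_s^+Z_d=r\chi,\qquad\mathbb E_s^-Z_d=r\chi+r/\mu_s .$$
At $\mu_s=\rho$, each summand in (4) equals $r(1-\theta)/\rho$. ∎

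### 4.4 Proof of Theorem 4.2

The proofs of consistency, (5) and (7) apply without change. For the remaining claims we compare the exact densities under the two rules.

Write $\bar u=(a+c)/2$ and $h=c-a$, and let $u=\psi(a,c)$ be the levels given by binary search. We have $\Phi(0;u,u,u)=1$ for all $u$. Together with (8), this gives $\partial_{u_s}\Phi=0$ at $\lambda=0$, $a=u=c$. At $p=(\boldsymbol\varepsilon,\boldsymbol\varepsilon,\boldsymbol\varepsilon)$ and $x=r$ we therefore have
$$\partial_{u_s}J=0,\qquad\partial_{c_s}J=-\partial_{a_s}J=\mu_s'>0. \tag{12}$$
It follows that $J\ge\gamma(|\bar u-\boldsymbol\varepsilon|^2+|x-r|^2+|h|)$ near this point, wherever the levels lie in the gaps. By (9) and Proposition 4.3, under both rules the complement of the region
$$|\bar u_s-\varepsilon_s|,\ |x-r|\le\frac{\log N}{\sqrt N},\qquad0<h_s\le\frac{\log^2N}N\qquad(s\le T) \tag{13}$$
has probability smaller than any power of $1/N$.

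Let $W(\bar u,h,x)$ be the leading term of (9) at $p=(a,\bar u,c)$. Its total mass on (13) is $O(1)$. By (12), throughout (13) we have $\partial_{u_s}J=l_s+O(N^{-1}\log^2N)$, where $l_s$ is a fixed linear form in $(\bar u-\boldsymbol\varepsilon,x-r)$. By Proposition 4.4 and (9), the two densities differ by
$$-N\sum_{s=1}^T(u_s-\bar u_s)\,l_sW+O(N^{-1}\log^6N)\,W. \tag{14}$$

We show that the sum nearly cancels on integration. Fix $s$ and all variables except $\bar u_s$. This fixes $u_{s-1}$, where $u_0=\varepsilon_0$. Choose $i$ so that $H=2^{-i}u_{s-1}$ lies in $(N^{-1}\log^2N,\ 2N^{-1}\log^2N]$.

On each cell $[jH,(j+1)H]$, the function $\bar u_s\mapsto u_s-\bar u_s$ is odd about the centre. Indeed, the gap is shorter than $H$. If it contains an endpoint of the cell, binary search selects that endpoint. Otherwise the gap lies inside the cell, and reflection preserves the depth of every interior dyadic point. So $u_s-\bar u_s$ integrates to zero over each cell.

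On (13), $|\partial_{\bar u_s}\log W|=O(\sqrt N\log N)$. Hence $W$ varies by a bounded factor on a cell, and $|\partial_{\bar u_s}(l_sW)|=O(\log^2N)\,W$. The integral of the $s$-th term of (14) over a cell is therefore at most
$$O(Nh_sH\log^2N)\int_{\rm cell}W=O(N^{-1}\log^6N)\int_{\rm cell}W$$
in absolute value. On the incomplete cells at the ends of (13), $W$ is smaller than any power of $1/N$.

Integrating over the other variables and summing over $x$ gives the total variation bound. On (13) we have $|\widehat\ell-\ell|\le N^{-1/2}\log N$, so the two means differ by $O(N^{-3/2}\log^7N)$. Item 4 of Theorem 4.1 completes the proof. ∎

### 4.5 Remarks and comments

**The idealized bias.** Theorem 4.1 of [9] gives the constant $T(1-\rho)/\rho$ and treats the position of the level within the gap as immaterial. Our results give $T(1-\theta)/\rho$ for interpolation and $T/(2\rho)$ for binary search. The constant of [9] thus corresponds to $\theta=\rho$, and it is correct for binary search only when $\rho=1/2$.

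There is a direct check. In the i.i.d. case with one level, the proportion of solutions in generation 2 has conditional mean $\ell/F(\widehat\varepsilon_1)$. Uniform order statistics satisfy
$$\mathbb E[\rho/U_{(K)}]=\frac K{K-1},\qquad\mathbb E[\rho/U_{(K+1)}]=1 .$$
These give the constants $1/\rho$ and $0$ for $\theta=0$ and $\theta=1$. The second agrees with [6].

**Variance.** The first two terms of (3) are the idealized variance of [9]. The third is the cost of incomplete mixing, and it is nonnegative. An analogous decomposition for multinomial resampling appears in [7, 8].

**Bias removal.** Under interpolation, runs of sizes $N$ and $2N$ give the estimator $2\widehat\ell_{2N}-\widehat\ell_N$, whose bias is $O(N^{-2})$. By item 4, further Richardson extrapolation reaches any prescribed order. The same holds for the count $2^n\widehat\ell$.

**Other smoothing functions.** For choices (6) and (7) of [9], each coordinate is redrawn on an interval containing its old value and $1/2$. After discarding the null set of points with a coordinate equal to $1/2$, the kernel is absolutely continuous. So Proposition 4.3 applies whenever $F$ is continuous and tends to $1$, as it is taken to be in [9]. We do not claim that these two choices are regular.

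## 5 Two Worked Models

In both models we use step smoothing, $\rho=1/3$, one sweep and binary search. Both have $\ell=1/4$, so $T=1$ and $r=3/4$. The constant stated in [9] would be $2$.

**First model: $x_1\wedge x_2$.** Here $B_\varepsilon$ is a square, so one sweep produces an exact independent sample. The relative bias is asymptotic to $1.5/N$.

**Second model: $x_1\wedge(\overline x_1\vee x_2)$.** Here $F(\varepsilon)=1/4+2\varepsilon-\varepsilon^2$, so the ideal level is $\varepsilon=1-\sqrt{11/12}$. Since $\mathbb E_1^+Z_2=0$ and $Z_1Z_2=Z_2$, formula (4) gives $\beta(1/2)=2P$. Here $P$ is the probability that one sweep ends in $B_0$ when it starts from $\nu$ conditioned on $\tau=\varepsilon$.

The level set $\{\tau=\varepsilon\}$ has length $2-2\varepsilon$. On a part of length $1-2\varepsilon$, the coordinate $y_2$ has type $0$, and the sweep succeeds with probability $1/4$. On the rest it succeeds with probability $\varepsilon/(2w)+(1-w)/(2w^2)$, where $w=1/2+\varepsilon$. Hence
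$$\beta(1/2)=\frac1{1-\varepsilon}\left(\frac{1-2\varepsilon}4+\frac\varepsilon{2w}+\frac{1-w}{2w^2}\right)\approx1.09 .$$
The two formulas have the same solution set, yet their bias constants differ.

## 6 Conclusions and Further Research

For regular models, including SSM with step smoothing, we expressed the density of the adaptive algorithm through the generating function of one fixed-level tree. This removes the i.i.d. hypothesis from all four parts of Theorem 4.1 of [9]. It gives exact exponents and the leading bias under both level rules, and complete expansions under interpolation.

The formula is fixed in all our limits, so the results do not bound the complexity as $n$ grows. It remains to treat the critical case $r=1$, higher-order expansions for the other smoothing functions, and the multinomial resampling and Metropolis kernels of [8], where scores can be tied.

## 7 Appendix

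### 7.1 Laplace's method

We use the following standard form of [12, Theorem 7.7.5].

**Lemma 7.1.** *Let $f(\omega,p)$ and $g(\omega,p)$ be smooth complex functions, with $\omega$ in a compact neighbourhood $V$ of $0\in\mathbb R^d$ and $p$ in a compact set. Suppose that $f$ and $\nabla_\omega f$ vanish at $\omega=0$, that $\nabla^2_\omega f(0,p)$ is real and positive definite, and that $\operatorname{Re}f>0$ for $\omega\ne0$. Then*
$$\int_Vg\,e^{-Nf}\,d\omega\simeq N^{-d/2}\sum_{j\ge0}g_j(p)N^{-j},$$
*with smooth coefficients and $g_0=(2\pi)^{d/2}g(0,p)/\sqrt{\det\nabla_\omega^2f(0,p)}$.*

### 7.2 Reduction to independent trees

**Lemma 7.2.** *Assume (H0) and use any level rule. Let $t\ge0$ and $N>2t$, and put $\Gamma=(NR^t)^{2t}$.*

*(a) For $v\ge0$ and $\delta>0$,*
$$\mathbb P\Big(\widehat T\ge t,\ \widehat\varepsilon_t\ge v,\ |S_t(v)-NR^tF(v)|\ge N\delta+2tR^t\Big)\le2\Gamma e^{-2N\delta^2/R^{2t}}.$$

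*(b) If $Z^1,Z^2,\dots$ are independent copies of $Z$, then*
$$\mathbb P(\widehat T\ge t,\ S_t(0)=k)\le\Gamma\max_{j\le2t}\sup_{u\in U_t}\mathbb P_u\Big(\Big\|\sum_{i\le N-j}Z^i-(K,\dots,K,k)\Big\|_\infty\le2tR^t\Big).$$

**Proof.** Attach independent random seeds to the nodes of $N$ complete $R$-ary trees. Generate each root from its seed, and each other point as a measurable function of its parent, the level and its own seed. This defines the algorithm and all the fixed-level trees on one probability space.

Call *pivots* the $2t$ nodes that carry the scores $\widehat a_s,\widehat c_s$ for $s\le t$. There are at most $\Gamma$ possible lists of pivots. For a given list, compute candidate levels recursively from the listed nodes. This uses only the seeds of the $j\le2t$ trees that contain them. Conditionally on those seeds, the other $N-j$ trees, run at the candidate levels, are independent fixed-level trees.

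If the list is the true one, these $N-j$ trees coincide with those of the algorithm. Each excluded tree contributes between $0$ and $R^t$ to every count. A union bound over the lists gives (b).

For $v\le u_t$, the number of points of generation $t+1$ of one tree with score at most $v$ lies in $[0,R^t]$ and has mean $R^tF(v)$. Hoeffding's inequality and the same union bound give (a). ∎

### 7.3 Proof of Proposition 4.3

We may take $\delta$ so small that the intervals $[\rho^t-\delta,\rho^t+\delta]$, $1\le t\le T$, are disjoint and contained in $(\ell,1)$, and that $r-\delta>\rho$. Choose $v_t^\pm$ with $F(v_t^\pm)=\rho^t\pm\delta$.

Suppose that $v_s^-<\widehat a_s<\widehat c_s\le v_s^+$ for all $s\le t$, where $t<T$. We have $R^tF(v_{t+1}^\pm)=\rho\pm R^t\delta$. By Lemma 7.2(a), outside an event of exponentially small probability,
$$S_t(v_{t+1}^-)<K<S_t(v_{t+1}^+).$$
The algorithm then continues, and the same bounds hold for $s=t+1$. After $T$ such steps, apply Lemma 7.2(a) with $v=0$. This proves the first claim. Almost sure convergence follows from the Borel–Cantelli lemma.

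For the central limit theorem, implement each Gibbs update by rejection from its own sequence of uniform proposals. Then $Z_{T+1}(u)$ is a function of the seeds of one tree, for all $u$ simultaneously.

Consider a box $\prod_s[u_s^-,u_s^+]\subset\prod_s[v_s^-,v_s^+]$ with $F(u_s^+)-F(u_s^-)\le h$, and run the tree at $u^+$. Call the tree *unstable* if, for some $s$, the set $B_{u_s^+}\setminus B_{u_s^-}$ contains a point of generation $s$ or a state visited while producing generation $s+1$. Every single-coordinate update preserves $\nu_{u_s^+}$. So the expected number of such points and states is at most
$$\sum_{s\le T}(R^{s-1}+nbR^s)\,h=O(h).$$

If the tree is not unstable, all acceptances and selections are the same for every $u$ in the box. Thus the functions $Z_{T+1}(u^+)\pm R^T\mathbb 1_{\rm unstable}$ bracket $Z_{T+1}(u)$ on the box, with $L^2$ width $O(\sqrt h)$. Since $O(h^{-T})$ boxes suffice, the class $\{Z_{T+1}(u)\}$ has a finite bracketing integral. It is therefore Donsker [14, Theorem 19.5].

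The same estimate shows that $Z_{T+1}(u)\to Z_{T+1}(\boldsymbol\varepsilon)$ in $L^2$ as $F(u_s)\to\rho^s$ for all $s$. By asymptotic equicontinuity [14, Lemma 19.24], the centred empirical process of the $N$ trees takes the same value at $\widehat\varepsilon$ and at $\boldsymbol\varepsilon$, up to $o_{\mathbb P}(1)$.

By (1), the centring is $r$ for every $u$. The algorithm differs from the fixed-level trees at $\widehat\varepsilon$ in at most $2T$ trees. Hence
$$\sqrt N(\widehat r-r)=\frac1{\sqrt N}\sum_{i=1}^N\big(Z^i_{T+1}(\boldsymbol\varepsilon)-r\big)+o_{\mathbb P}(1).$$
The variance computation in Section 4.3 uses only (H0), and gives $\operatorname{Var}Z_{T+1}(\boldsymbol\varepsilon)=\sigma^2r^2$. ∎
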